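# Interactive capacity of bounded-degree networks can stay below one as the noise vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any synchronous protocol on a bounded-degree network can be simulated over noisy links with a constant overhead on the number of rounds (Rajagopalan and Schulman 1994). For two alternating parties, the overhead factor tends to one as the noise vanishes. We show that this fails for networks.

We consider binary links without feedback, each used in every round. There is an absolute constant $c>0$ such that, for every erasure or crossover probability $\epsilon\in(0,1/2)$, some 3-regular network has interactive capacity at most $1-c$. A bound of this form holds for every regular spectral expander that is tree-like up to a sufficiently large multiple of $\log(1/\epsilon)$.

The loss depends on the topology. For erasures, we show that the capacity tends to one on bounded-degree trees and on grids of fixed dimension, uniformly in their size. On all bounded-degree networks it is at least $1/2-o(1)$.

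## I. Introduction

Suppose that parties sit at the vertices of a graph $G$, and that in each round every party sends one bit to each neighbour. Each bit may depend on everything its sender has received so far. Now replace every link by a binary erasure channel $\mathrm{BEC}(\epsilon)$. The *interactive capacity* $C_I(G,\epsilon)$ is the largest number of noiseless rounds that can be reliably simulated per noisy round.

Aggarwal and Mukherjee [1] studied two alternating parties connected by $\mathrm{BEC}(\epsilon)$. Their simulation attaches a check bit to every message bit. Its rate therefore tends to $1/2$ as $\epsilon\to0$, which they point out as a drawback. For two parties the drawback can be removed, since rate $1-O(\epsilon\log(1/\epsilon))$ is achievable [2].

For networks, Rajagopalan and Schulman [3] obtained a positive rate that depends only on the noise and the maximum degree. One might expect that here too the redundancy can be made to vanish with the noise, whatever the size of the network. We show that on some networks a constant fraction of redundancy is necessary.

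### A. Results

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $\epsilon\in(0,1/2)$. With probability tending to one as its size grows, a random 3-regular graph $G$ satisfies*
$$C_I(G,\epsilon)\le 1-c.$$
*So does some 6-regular graph with $\epsilon^{-O(1)}$ vertices. Both statements also hold when the links are binary symmetric channels $\mathrm{BSC}(\epsilon)$.*

The Shannon capacity of each link tends to one as $\epsilon\to0$. Thus the gap between the Shannon and interactive capacities does not vanish with the noise. The next theorem limits this phenomenon in three ways.

**Theorem 2.** *Let $G=(V,E)$ be connected with maximum degree at most $\Delta$, let $\epsilon\le1/2$, and put $\lambda=\log(1/\epsilon)$. Deterministic simulations over $\mathrm{BEC}(\epsilon)$ achieve the following.*

1. *$C_I(G,\epsilon)\ge\frac12-O_\Delta(\lambda^{-1/2})$.*
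2. *If $G$ is a Cartesian product of $d$ trees, for example a tree or a $d$-dimensional grid, then $C_I(G,\epsilon)\ge1-O_{\Delta,d}(\lambda^{-1/3})$.*
3. *$C_I(G,\epsilon)\ge1-O_\Delta(|V|\sqrt\epsilon)$.*

Consequently, for every $\Delta\ge3$,
$$\frac12\;\le\;\lim_{\epsilon\downarrow0}\ \inf_{G:\ \max\deg G\le\Delta}C_I(G,\epsilon)\;\le\;1-c,$$
whereas the capacity at $\epsilon=0$ is one. Part 3 shows that a size polynomial in $1/\epsilon$ is necessary in Theorem 1.

### B. Techniques

As in the error pattern analysis of [1], we track the effect of specific erasure patterns. Here we use this viewpoint for a converse. The pattern is a burst of constant length on a single link, which starts a race between two effects.

The first effect is that parties compute from wrong data. In our hard protocol, this spreads at one hop per round.

The second effect is the alarm, meaning any change in the transmitted bits that could warn other parties. At a rate close to one, a typical party sends almost uniform bits, whatever it has received in the last few slots. It therefore delays the alarm.

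A simulation may still reserve a small fraction of its slots for alarms. On trees and grids, these slots can be staggered so that an alarm finds one waiting at almost every hop. This gives part 2 of Theorem 2. On an expander, a random path rarely meets the reserved slots, however they are arranged. The alarm loses the race, and a distant party becomes confident in a wrong transcript.

Finally, that party has so many links at the same distance that planting a burst on a random one changes the noise distribution by only a bounded amount. It must therefore also err under the true noise.

### C. Related works

Schulman [4] introduced interactive coding. For two alternating parties, rates tending to one were obtained by Kol and Raz [5] and Haeupler [6] for bit flips, and by Gelles and Haeupler [2] for erasures. Explicit bounds at all noise levels appear in [7] and [1].

The closest converse in our model is due to Braverman, Efremenko, Gelles and Haeupler [8]. They show that a star of degree $\Delta$ needs overhead $\Omega(\log\Delta/\log\log\Delta)$ at fixed noise. Their loss comes from growing degree, although some dense graphs admit constant overhead [9]. Gelles and Kalai [10] prove a logarithmic communication overhead on cycles, in a model where parties need not speak in every round. Efremenko, Kol, Paramonov and Saxena [11] show that the two-party rate is bounded away from one for protocols with arbitrary speaking orders over large alphabets. Theorem 1 needs only degree three, binary messages, and all links in use in every round. We are not aware of an earlier separation under these conditions.

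Several ingredients are borrowed. Accounting for information wasted on unused branches of a random protocol follows the approach of [5], [8]. Our counters and retransmissions descend from [12], [1], and the union bound in Lemma 1 follows [3]. Lemma 6 is the expander walk bound of [13], adapted to non-backtracking walks using the recurrence in [14].

### D. Notation and organization

Logarithms are binary, and $h_2$ is the binary entropy function. A *link* is an ordered pair of adjacent vertices. We say *round* for the noiseless protocol and *slot* for its simulation.

Section II gives the model and a stronger form of Theorem 1. Section III proves Theorem 2, and Section IV proves the stronger converse. Section V deduces Theorem 1.

## II. Problem description and results

In a protocol $\pi$ with $n$ rounds, party $u$ has an input $X_u$. In round $r$ it sends a bit $m_{e,r}$ on every outgoing link $e$. This bit is a function of $X_u$ and $Z_u^{r-1}$, where $Z_u^r$ denotes the bits received by $u$ in the first $r$ rounds.

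A *simulation* has a fixed number $N$ of slots. In each slot every party sends one bit on every outgoing link. Each bit is erased independently with probability $\epsilon$, and the sender is not told. The simulation may depend on $G$, $\epsilon$ and $\pi$, and may use shared randomness. It errs if some party $u$ fails to output $Z_u^n$.

**Definition 1.** A rate $R$ is *achievable* on $G$ if every sequence of protocols with $n\to\infty$ rounds has simulations with $\liminf n/N\ge R$ whose worst-case error probability tends to zero. The supremum of the achievable rates is $C_I(G,\epsilon)$.

A connected $\Delta$-regular graph is a *$\sigma$-expander* if all its adjacency eigenvalues other than $\pm\Delta$ have absolute value at most $\Delta-\sigma$.

**Theorem 3.** *For all $\Delta\ge3$ and $\sigma>0$ there are $c>0$ and $A<\infty$ with the following property. Let $\epsilon\in(0,1)$, and let $G$ be a $\Delta$-regular $\sigma$-expander. Suppose that for at least 99% of the vertices, the ball of radius $A\log(2/\epsilon)$ induces a tree. Then $C_I(G,\epsilon)\le1-c$.*

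## III. Simulation protocols for erasure networks

We prove Theorem 2, assuming without loss of generality that $\Delta\ge2$ and that $\epsilon$ is small. Pad $\pi$ with zero messages and cut it into blocks of $B$ rounds. Party $u$ keeps a counter $c_u$, initially zero, and its transcript for the first $c_u$ blocks. The simulation consists of *epochs* of the following form.

1. **Header.** Party $u$ sends $c_u\bmod4$ to its neighbours, using two bits.
2. **Data.** To each neighbour whose header was received and equals $c_u-1$ modulo 4, party $u$ *replays* its messages of block $c_u$. To the others it sends *live* messages of block $c_u+1$. These are computed round by round from the data received in this epoch, with erasures read as zeros.
3. **Decision.** Party $u$ may *commit*, by storing the received block and incrementing $c_u$.

The three simulations differ in how the decision is made. Their progress is controlled by the following lemma.

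**Lemma 1.** *Suppose that an epoch uses each link at most $\ell'$ times. Suppose also that $u$ commits whenever no party within distance $\ell$ has a smaller counter or sees an erasure in that epoch. Put $b=\Delta^{\ell+1}$ and $p=\epsilon\Delta b\ell'$, and assume $p<1$. After $x$ epochs, except with probability $|V|2^{-x}$, all counters are at least $(1-\theta)x$, where*
$$\theta=\frac{\log(4b)}{\log(1/p)}.$$

*Proof.* Call $(u,y)$ *noisy* if a party within distance $\ell$ of $u$ sees an erasure in epoch $y$. This has probability at most $p$, and different epochs are independent.

Let $w$ have the least counter in this ball before epoch $y$. After the epoch, the counter of $u$ is at least the old counter of $w$. It is strictly larger unless $(u,y)$ is noisy.

Trace this choice backwards. A final counter below $(1-\theta)x$ gives a sequence of $x$ vertices, with consecutive distances at most $\ell$, that contains more than $\theta x$ noisy pairs. A union bound over sequences and subsets gives probability at most $|V|(2bp^\theta)^x=|V|2^{-x}$. ∎

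### A. Arbitrary networks

Follow each data bit by a check bit that marks it valid or invalid. Party $u$ becomes *spoiled* for the epoch when it sees an erasure, a header $c_u-1$, or an invalid mark. Live bits of a spoiled party are marked invalid, and all other bits are marked valid. A party commits if it ends the epoch unspoiled.

A party with a lower neighbour never commits, so neighbouring counters differ by at most one. Every bit accepted by an unspoiled party is either a correct replay or a live bit from an unspoiled party with the same counter. By induction over rounds, committed blocks are correct.

Suppose that no party within distance $B+1$ of $u$ has a smaller counter or sees an erasure. A chain of invalid marks ending at $u$ has length at most $B$. It passes only through parties with counter $c_u$, because a higher neighbour would replay. No such party can start the chain, so $u$ commits.

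Lemma 1 thus applies with $\ell=B+1$ and $\ell'=2B+2$. The rate is $(1-\theta)B/(2B+2)$. Taking $B=\lceil\sqrt\lambda\rceil$ proves part 1.

### B. Products of trees

Root each of the $d$ factors, and let $\kappa=2d$. For each factor in turn, define two functions on $V$: first its maximum depth minus the depth in that factor, and then the depth itself. Call the resulting functions $f_1,\dots,f_\kappa$.

Each $f_i$ changes by at most one along an edge. Any two vertices are joined by a shortest path made of $\kappa$ consecutive, possibly empty, segments, with $f_i$ increasing along every edge of the $i$th segment.

**Schedule.** Fix a period $\mu$. Each party divides its slots into *steps*, each of which begins with one *main* slot. For each $i$ and each integer $a\ge1$, party $u$ adds four *control* slots of type $i$ to step $f_i(u)+a\mu$. These four slots are indexed by $\mathbb Z_4$. Within a step, control slots are ordered by type and then index. Thus $x$ steps take at most $(1+4\kappa/\mu)x$ slots.

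Corresponding control slots of two neighbours lie in steps that differ by at most one. Counting the slots that precede a given slot therefore gives, for neighbours $u,v$:

- The main slot of $u$ in step $x$ precedes that of $v$ in step $x+1$.
- The same holds for control slots of equal type and index, when both exist.
- All of step $x$ at $u$ precedes step $x+2$ at $v$.

The first epoch starts after $\max_{i,u}f_i(u)$ idle steps. An epoch has $\ell=B+\kappa\mu+4$ steps, and the first $B+2$ main slots carry the header and data. A received symbol is processed before the first slot that follows its arrival and belongs to a later step. Symbols from earlier epochs are ignored.

**Flags.** Each party has four flags, indexed by $\mathbb Z_4$. It starts an epoch with only flag $c_u$ raised. In a control slot it sends the state of the flag with that index. It raises a flag on receiving a one for it, and it raises all four flags on any erasure. It commits if flag $c_u-1$ is down at the end of the epoch.

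A raised flag waits fewer than $\mu$ steps for a slot of type $i$. It then advances one edge per step along any path on which $f_i$ increases. Erasures cannot stop it. Hence a flag that is raised at $w$ at the start of step $x$ is raised at $u$ by the start of step
$$x+\operatorname{dist}(w,u)+\kappa\mu,$$
provided this step lies in the same epoch. Also, no flag travels faster than one edge per step.

**Correctness.** Party $u$ cannot commit if a party within distance $B$ has counter $c_u-1$. By induction over epochs, counters within distance $B$ differ by at most one.

Suppose $u$ commits. Then all counters within distance $B$ are $c_u$ or $c_u+1$. Moreover, no party $w$ saw an erasure in the first $B+2-\operatorname{dist}(w,u)$ main slots. Induction on $i$ now shows that every party with counter $c_u$ within distance $B-i$ of $u$ receives the first $i$ rounds of the block correctly. Indeed, each of its neighbours either replays, or has counter $c_u$ and received the first $i-1$ rounds correctly. So the committed block is correct.

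**Rate.** Take $\mu=\lceil\lambda^{1/3}\rceil$ and $B=\mu^2$, so that $\ell\le2B$ for small $\epsilon$. Counters within distance $\ell$ then differ by at most two. If none of them is below $c_u$ and there is no erasure within that distance, only flags $c_u,c_u+1,c_u+2$ can reach $u$. So $u$ commits.

Lemma 1 applies with $\ell'=(4\kappa+1)\ell$ and gives $\theta=O(1/\mu)$. The rate is at least
$$\frac{(1-\theta)B}{\ell(1+4\kappa/\mu)}=1-O_{\Delta,d}(1/\mu).$$
This proves part 2.

### C. Small networks

Use the same flags and decision rule, but place all control slots after the data, in $|V|$ groups of four. Every initial flag then reaches every party, and so does every flag caused by a header or data erasure. Hence all counters differ by at most one, and commits are correct.

The least counter increases in every erasure-free epoch. With $\ell=B+4|V|+2$, the law of large numbers gives rate at least $(1-\epsilon\Delta|V|\ell)B/\ell$. Taking $B=\lceil\epsilon^{-1/2}\rceil$ proves part 3, which is vacuous when $|V|\sqrt\epsilon\ge1$. ∎

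## IV. Proof of Theorem 3

Fix $\Delta$ and $\sigma$, and suppose the theorem is false. Then there is a sequence of pairs $(G,\epsilon)$ satisfying its hypotheses with $A\to\infty$ and $C_I(G,\epsilon)\ge1-o(1)$. In particular $|V|\to\infty$. All asymptotic notation refers to this sequence, and constants do not vary along it.

### A. The hard protocol

The input $X_u$ is a table of independent uniform bits, called *pads*. It has one pad $X_e(r,z)$ for each outgoing link $e$, each *level* $r\in\{1,\dots,n\}$, and each possible value $z$ of $Z_u^{r-2}$. Histories of nonpositive length are empty, and $m_{f,0}=0$. The protocol is
$$m_{e,r}=\xi_{e,r}\oplus\bigoplus_{f\text{ into }u}m_{f,r-1},\qquad \xi_{e,r}=X_e(r,Z_u^{r-2}).\tag{1}$$
The pads $\xi_{e,r}$ are called *active*. We write $X_u^{\le\rho}$ for all pads of $u$ of level at most $\rho$.

**Lemma 2.** *Let $u_0,\dots,u_j$ be a non-backtracking path, and put $e_i=(u_i,u_{i+1})$. Suppose that the ball of radius $2j+2$ about $u_j$ induces a tree. Then*
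$$m_{e_{j-1},\,q+j-1}=\xi_{e_0,q}\oplus F,$$
*where $F$ is a function of $X_{u_0}^{\le q-1}$, the pads $X_{u_i}^{\le q+i}$ for $1\le i<j$, and the tables of the remaining parties.*

*Proof.* A bit sent by $w'$ in round $r$ depends only on those pads of $w$ whose level is at most $r-\operatorname{dist}(w,w')$. It remains to examine the level-$q$ pads of $u_0$.

Apply (1) to $m_{e_i,q+i}$ with $i\ge1$. By the distance bound, the only term that can depend on those pads is $m_{e_{i-1},q+i-1}$. For $i=0$, the only such term is $\xi_{e_0,q}$. Induction on $i$ completes the proof. ∎

For each member of the sequence, choose a simulation of (1) with $n/N\ge1-o(1)$ and error probability $P_e=o(1)$. Take $n$ so large that $|V|/\epsilon=o(n)$. Since the inputs are random, we may fix the randomness of the simulation. After slot $N$, let all parties send zeros.

Given $X_u$, the string $Z_u^n$ consists of $\Delta n$ uniform bits. Fano's inequality gives $n\le(1-\epsilon+o(1))N$. Therefore $\epsilon\to0$ and $n/N\to1$.

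### B. Progress analysis

Let $Y_{u,t}\in\{0,1\}^\Delta$ be the output of $u$ in slot $t$. Its *view* $W_u^t$ consists of the symbols it sent and received in the first $t$ slots. Let $O_u$ consist of all other tables and the entire erasure pattern. The pair $(O_u,W_u^t)$ determines every party's view up to slot $t$.

The event $W_u^t=w$ is the intersection of a condition on $X_u$ and a condition on $O_u$. This gives the usual rectangle property.

**(R)** *Given $W_u^t$, the table $X_u$ is independent of $O_u$, and is uniform among the tables consistent with that view.*

Order the pads of $u$ by level, breaking ties in a fixed way. For a pad $a$, let $\mathcal F_t^a$ be generated by $O_u$, $W_u^t$ and the pads of $u$ preceding $a$. Let $H_t(a)$ be the entropy of the conditional law of pad $a$ given $\mathcal F_t^a$. This is a random variable, and a supermartingale in $t$. Put
$$J_t(a)=H_{t-1}(a)-\mathbb E[H_t(a)\mid\mathcal F^a_{t-1}]\ge0.$$

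By (R), $J_t(a)$ is the mutual information between pad $a$ and $Y_{u,t}$, given the realized values of $W_u^{t-1}$ and the preceding pads. In particular, it is a function of $(X_u,W_u^{t-1})$. The chain rule gives
$$\mathbb E\Big[\sum_{a:\ \mathrm{level}(a)>\rho}J_t(a)\ \Big|\ W_u^{t-1}=w\Big]=H(Y_{u,t}\mid X_u^{\le\rho},W_u^{t-1}=w)\le\Delta.\tag{2}$$

Whether $a$ is active is determined by $\mathcal F_0^a$. We write $H_t(e,r)$ and $J_t(e,r)$ for the quantities belonging to the active pad $\xi_{e,r}$. For any stopping time $\tau\le N$ of its filtration,
$$\mathbb E\sum_{t\le\tau}J_t(e,r)=1-\mathbb EH_\tau(e,r).\tag{3}$$

In this filtration, $m_{e,r}\oplus\xi_{e,r}$ is known at time zero, and the receiver's final output is known at time $N$. Hence $\mathbb EH_N(e,r)\le h_2(P_e)$. By (2) and (3), every party satisfies
$$\mathbb E\sum_{t\le N}\ \sum_{a\text{ inactive}}J_t(a)\le\beta n,\qquad \beta=\Delta\big(N/n-1+h_2(P_e)\big)=o(1).\tag{4}$$

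Put $\gamma=\sqrt\beta+1/n$. Let $D_u(r)$ be the first time $t\le N$ at which some value of $Z_u^r$ has posterior probability at least $1-\gamma$ given $(X_u,W_u^t)$. If there is no such time, let $D_u(r)=N$. Let $\hat Z_u^r$ be a most likely value at time $D_u(r)$. Then
$$\Pr(\hat Z_u^r\ne Z_u^r)\le\gamma+P_e=o(1).\tag{5}$$
Set $D_u(r)=0$ for $r\le0$ and $D_u(r)=N$ for $r>n$. The function $D_u$ is nondecreasing.

For a link $e$ out of $u$, every $D_w(r')$ with $w\ne u$ is a stopping time in (3). So is $D_u(r-2)$, because by (R) the posterior of $Z_u^{r-2}$ involves only the view and pads of level below $r$.

**Lemma 3.** *Uniformly over links $e=(u,v)$:*

- *(a) $\mathbb EH_{D_v(r)}(e,r)=o(1)$, uniformly in $r$.*
- *(b) $\sum_{r=1}^n\big(1-\mathbb EH_{D_u(r-2)}(e,r)\big)=o(n)$.*
- *(c) $\sum_{r=1}^n\Pr\big(D_v(r)\le D_u(r-2)\big)=o(n)$.*

*Proof.* Part (a) follows from (5) and Fano's inequality.

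If $t\le D_u(r-2)$, then each level-$r$ pad is inactive with probability at least $\gamma$, given $(X_u,W_u^{t-1})$. By (4), the expected sum of $J_t(a)$ over all such pads and slots is at most $\beta n/\gamma=o(n)$. Now (3) gives (b).

For (c), let $\tau=\min\{D_v(r),D_u(r-2)\}$. On the event in question, $(1-H_\tau)+H_{D_v(r)}=1$. Both terms are always nonnegative, and $\mathbb EH_\tau\ge\mathbb EH_{D_u(r-2)}$. Apply (a) and (b). ∎

We will use the one-sided maximal inequality. For a nonnegative sequence of total sum $\Sigma$, at most $\Sigma/b$ indices start an interval whose average exceeds $b$. To see this, cover these indices greedily from the left by disjoint intervals of that kind.

Expansion now provides a common clock for most of the network.

**Lemma 4.** *For every $\alpha>0$ there is a constant $M$ such that, far enough along the sequence, some vertex $o$ has the following properties. Write $T(r)=D_o(r)$, and let $u\in V$ and $r\in\{1,\dots,n\}$ be uniform and independent of the execution.*

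- *(a) $\Pr\big(T(r-M)\le D_u(r)\le T(r+M)\big)\ge1-\alpha$.*
- *(b) For every random set $\mathcal B$ of times chosen without reference to $r$, we have $\Pr(T(r)\in\mathcal B)\le4\,\mathbb E|\mathcal B|/n+o(1)$.*
- *(c) With probability at least $0.95-o(1)$, we have $T(r+x)\le T(r)+20x$ for all $x\ge0$.*

*Proof.* Assume $\alpha<1$, put $a=\alpha/5$ and $b=\sigma a^2/(2\Delta)$, and take an even $M>2/b$. Call a link $(w,v)$ *reversed at $r'$* if $D_v(r')\le D_w(r'-2)$. By Lemma 3(c), with probability $1-o(1)$, at most a fraction $b$ of the links is reversed at each $r'\in[r,r+M]$. Assume this holds.

Let $\theta$ be the least time such that at least a fraction $a$ of the vertices has $D_v(r+M)\le\theta$. Put $S_{r'}=\{v:D_v(r')\le\theta\}$.

The spectral gap implies that at least $\sigma|S||V\setminus S|/|V|$ links enter any set $S$. The sender of an unreversed link into $S_{r'}$ belongs to $S_{r'-2}$. Thus, whenever the density of $S_{r'}$ lies in $[a,1-a]$, the density of $S_{r'-2}$ is larger by at least $b$. It follows that $S_r$ has density at least $1-a$.

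For independent uniform vertices $u,u'$, we therefore have $D_u(r)\le\theta\le D_{u'}(r+M)$ with probability at least $1-2a-o(1)$. Apply this also at $r-M$, with $u$ and $u'$ exchanged. Taking $o$ to be the best value of $u'$ proves (a).

Lemma 3(c), applied in both directions on an edge at $o$, gives $T(r)<T(r+4)$ with probability $1-o(1)$. Each time is the value of $T(r)$ for at most four such $r$. This proves (b).

Part (c) is the maximal inequality for the increments of $T$, whose sum is $N$. ∎

Define $R(t)=\max\{r\le n:T(r)\le t\}$. For $u\ne o$, this is a function of $(O_u,W_u^t)$.

### C. Most parties delay an alarm

Let $w$ be a view of $u$, and let $x$ be a value of $X_u^{\le\rho}$. Write $Q_u(\cdot\mid w,x)$ for the law of the next output when the table is uniform among those consistent with $w$ and $x$.

**Definition 2.** Party $u$ is *$(k,\eta)$-opaque above level $\rho$ at time $t$* if
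$$Q_u(y\mid w',X_u^{\le\rho})\ge(1-\eta)2^{-\Delta}$$
for every $y$ and every extension $w'$ of $W_u^t$ by fewer than $k$ erasure-free slots. The sent and received bits in the extension are arbitrary.

**Lemma 5.** *Fix $k$ and $\eta>0$, and let $u\in V$ and $t\in\{0,\dots,N\}$ be uniform.*

- *(a) With probability $1-o(1)$, party $u$ is $(k,\eta)$-opaque above level $0$ at time $t$.*
- *(b) Suppose that $\alpha$ in Lemma 4 is sufficiently small in terms of $k,\eta,\Delta$. Then, far enough along the sequence, with probability at least $1-\eta^3$, party $u$ is $(k,\eta)$-opaque at time $t$ above every level $\rho$ with $0\le\rho\le R(t)-M$.*

*Proof.* We prove (b). The proof of (a) is the same with $\rho^*=0$ and with $N$ in place of $T(r+M)$, which removes the term $\alpha$.

Put $\rho^*=\max\{R(t)-M,0\}$ and $\mathcal G=(W_u^t,\rho^*,X_u^{\le\rho^*})$. At a cost of $o(1)$, assume that $t\le N-k$ and that neither $u$ nor any of its neighbours is $o$.

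Let $\mathbf B$ list the $2\Delta k$ bits sent by or to $u$ in slots $t+1,\dots,t+k$. Let $\mathcal E$ be the erasure pattern on the links into $u$ in these slots. Expand $H(\mathbf B\mid\mathcal G,\mathcal E)$ by the chain rule, taking $Y_{u,t'}$ first within each slot $t'$.

Everything on which $Y_{u,t'}$ is conditioned is a function of $(O_u,W_u^{t'-1},X_u^{\le\rho^*})$. Also, $t'\le T(r+M)$ implies $r>\rho^*$. By (R) and (2), this term is at least
$$\sum_{e\text{ out of }u}\ \sum_r\mathbb E\big[J_{t'}(e,r)\,\mathbf 1\{t'\le T(r+M)\}\big].$$
By (3), the sum of this expression over all $t'$ is $\sum_{e,r}(1-\mathbb EH_{T(r+M)}(e,r))$. For $e=(u,v)$, optional stopping gives
$$\mathbb EH_{T(r+M)}(e,r)\le\mathbb EH_{D_v(r)}(e,r)+\Pr\big(D_v(r)>T(r+M)\big).$$
By Lemmas 3(a) and 4(a), the term for $Y_{u,t'}$ averages at least $\Delta(1-\alpha)-o(1)$.

Now consider the bit sent to $u$ by a neighbour $w$ in slot $t'$. Everything on which it is conditioned is a function of $(O_w,W_w^{t'-1})$. Its term is therefore at least
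$$H(Y_{w,t'}\mid W_w^{t'-1})-(\Delta-1).$$
By (2) and (3), this averages $1-o(1)$.

Thus the conditional law of $\mathbf B$ has average divergence at most $\Delta k\alpha+o(1)$ from the uniform law. The pattern $\mathcal E$ is independent of $\mathcal G$ and is empty with probability $1-o(1)$. By Pinsker's inequality, the law of $\mathbf B$ given $\mathcal G$ and no erasures can be made arbitrarily close to uniform, with probability arbitrarily close to one, by taking $\alpha$ small.

Since $k$ is fixed, the same holds for all one-slot conditional laws of $\mathbf B$. By (R), the conditional laws of the outputs of $u$ are exactly the kernels $Q_u$ of Definition 2 at level $\rho^*$.

It remains to treat all smaller levels together. Let $p_\rho(\mathbf y\mid\mathbf b)$ be the probability, given $(W_u^t,X_u^{\le\rho})$, that $u$ outputs the $k$-slot block $\mathbf y$ when fed the erasure-free block $\mathbf b$. This is a product of kernels $Q_u$. By (R), it is a martingale in $\rho$, given $(W_u^t,\rho^*)$. Hence
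$$\Gamma_\rho=\max_{\mathbf y,\mathbf b}\big|p_\rho(\mathbf y\mid\mathbf b)-2^{-\Delta k}\big|$$
is a bounded submartingale.

We have shown that $\mathbb E\Gamma_{\rho^*}$ can be made arbitrarily small. Doob's inequality then makes $\max_{\rho\le\rho^*}\Gamma_\rho$ small with high probability. The kernels are ratios of marginals of $p_\rho$, so a sufficiently small $\Gamma_\rho$ implies opacity. ∎

The next lemma shows that a random path rarely meets the parties that are not opaque.

**Lemma 6.** *There are numbers $\nu_h\to0$, depending only on $\Delta$ and $\sigma$, with the following property. Let $(u_i)$ be a non-backtracking random walk from a uniform vertex. If $i_1<\dots<i_m$ have gaps at least $h$, and $S_1,\dots,S_m\subseteq V$ have densities at most $\eta$, then*
$$\Pr(u_{i_a}\in S_a\text{ for all }a)\le(3\eta+\nu_h)^m.$$

*Proof.* Let $\mathbf A$ be the adjacency matrix, and let $P_h$ be the $h$-step vertex transition matrix of the walk. Then
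$$P_0=I,\qquad P_1=\mathbf A/\Delta,\qquad(\Delta-1)P_{h+1}=\mathbf AP_h-P_{h-1}.$$
For $|z|\le\Delta-\sigma$, both roots of $(\Delta-1)x^2-zx+1$ have modulus uniformly below one. So $P_h$ tends uniformly to zero on the eigenspaces other than those of $\pm\Delta$.

The remaining unit eigenvectors, of which there are at most two, have entries $\pm|V|^{-1/2}$. Hence we can choose $\nu_h\to0$ so that, for every $h'\ge h$, each submatrix of $P_{h'}$ indexed by two sets of density at most $\eta$ has norm at most $2\eta+\frac23\nu_h$.

Compare the walk with one that forgets its previous edge at each of $i_1,\dots,i_{m-1}$. Every non-backtracking path is at most $(3/2)^{m-1}$ times more likely under the original walk. Multiplying the norm bounds gives probability at most $\eta(3\eta+\nu_h)^{m-1}$. ∎

### D. Error-pattern analysis

Choose constants in the following order.

1. Put $p_0=200^{-6}$, and choose $h$ with $\nu_h\le p_0/2$.
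2. Put $k=40h$ and $\eta=p_0/(6k)$.
3. Choose $\alpha\le10^{-4}$ as in Lemma 5(b), and take $M$ from Lemma 4.
4. Put $K=20(2M+5)$.

Now let $L=\lceil K\log(1/\epsilon)\rceil$ and $j=3+hL$. Draw a uniform $r\in\{1,\dots,n\}$ and an independent non-backtracking walk $u_0,\dots,u_j$ from a uniform vertex. Write
$$v=u_j,\qquad e_0=(u_0,u_1),\qquad s=T(r),\qquad q=r+M+2,\qquad q'=q+j-1.$$

Call this choice *admissible* if the path avoids $o$, if $q'+M<n$, and if the ball of radius $2j+K+kL+2$ about $v$ induces a tree. This radius is $O(\log(1/\epsilon))$, while $A\to\infty$. Also $j=o(|V|)$ and $j=o(n)$. So the choice is admissible with probability at least $0.99-o(1)$.

For an admissible choice we couple two executions. *Run 0* has the true law. *Run 1* has the *planted* law, in which $e_0$ is erased in all of the slots $s+1,\dots,s+K$. For other choices we generate only run 0.

**Lazy parties.** A party run *lazily above level $\rho$* draws only $X_u^{\le\rho}$ at the start. It draws each output from $Q_u$, using a fresh seed for that slot. Later it completes its table uniformly among the consistent ones. By (R), this does not change the joint law of the tables and the execution.

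We implement each draw with a parameter $\eta'$. The seed contains a uniform word $U\in\{0,1\}^\Delta$, a coin that fails with probability $\eta'$, and further independent randomness. If $Q_u\ge(1-\eta')2^{-\Delta}$ everywhere, the party outputs $U$ when the coin succeeds, and samples the residual law when it fails. Otherwise it samples $Q_u$ directly.

**The coupling.** The two runs share all seeds, and all erasures apart from the planted ones.

- The *gates* $g_i=u_{3+hi}$, for $0\le i<L$, run lazily above level $\rho_i=q+3+hi$ with parameter $\eta$. Their pads up to level $\rho_i$ are shared. They complete their tables at the end of each run.
- Party $u_2$ runs lazily above level $0$ with parameter $1/(100K)$. It completes its table at time $s+K$, separately in each run.
- All other parties start with the same tables in both runs. At time $s$, run 1 replaces the table of $u_0$ by an independent uniform table consistent with its view.

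The runs coincide through slot $s$. By (R), the replacement preserves the joint law, so both runs have the stated laws. In particular, the completed run 0 is independent of $r$ and the path.

**Lemma 7.** *Far enough along the sequence, the probability that the choice is admissible and $\hat Z_v^{q'}$ differs between the runs is at most $0.12$.*

*Proof.* Unless stated otherwise, all quantities refer to run 0. Let $S_t$ be the set of parties that fail the conclusion of Lemma 5(b) at time $t$. Call $t\le N$ *crowded* if $|S_t|>\eta|V|$. The expected number of crowded times is at most $\eta^2(N+1)$.

Put $t_0=s+K$. We require the following four events.

- **(E1)** We have $T(r+x)\le s+20x$ for all $x\ge0$. By Lemma 4(c), this fails with probability at most $0.05+o(1)$.
- **(E2)** We have $t_0+kL\le N$, and at most a fraction $\eta$ of each interval starting at $t_0$ is crowded. By the maximal inequality and Lemma 4(b), this fails with probability at most $4\eta+o(1)$.
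- **(E3)** We have $D_v(q')\le T(q'+M)$. By Lemma 4(a), this fails with probability at most $\alpha+o(1)$.
- **(E4)** Party $u_2$ is $(K,1/(100K))$-opaque above level $0$ at time $s$. It has no failed coin and no incoming erasure in the next $K$ slots. By Lemmas 5(a) and 4(b), this fails with probability at most $0.01+o(1)$.

Define times $t_i$ recursively. Gate $g_i$ is *unlucky* if it has a failed coin or an incoming erasure in slots $t_i+1,\dots,t_i+k$. It is *weak* if it is unlucky or belongs to $S_{t_i}$. Set
$$t_{i+1}=\begin{cases}t_i+1&\text{if $g_i$ is weak},\\ t_i+k&\text{otherwise.}\end{cases}$$
Our last requirement is the following.

- **(E5)** For every $m\le L$, at most $m/2$ of the first $m$ gates are weak.

Suppose (E2) holds and (E5) fails at $m$. The distinct times $t_0,\dots,t_{m-1}$ lie in $[t_0,t_0+km)$, so at most $\eta km\le m/6$ of them are crowded. Hence either more than $m/6$ gates are unlucky, or more than $m/6$ gates belong to $S_{t_i}$ at an uncrowded time.

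Given $t_0$, there are at most $2^m$ possible sequences of times and $2^m$ subsets of gates. Fix one of each, with the subset larger than $m/6$.

For the first alternative, condition on the path and on $s$. The coins and erasures after time $s$ are fresh, and the gates are distinct. The probability is at most $(k\eta+\Delta k\epsilon)^{m/6}\le p_0^{m/6}$.

For the second alternative, condition on run 0 and on $r$. Lemma 6 gives the same bound $p_0^{m/6}$.

Thus the probability that (E2) holds and (E5) fails is at most
$$2\sum_{m\ge1}4^mp_0^{m/6}<0.05.$$
Together with the bounds for (E1)–(E4), the total failure probability is below $0.12$.

Assume now that all five events hold. By (E5) and (E1), for $0\le i\le L$,
$$t_i\ge s+20(2M+5+hi)\ge T(q+3+hi+M).\tag{6}$$
In particular, $\rho_i\le R(t_i)-M$ for every gate.

Every party other than $u_0,u_1,u_2$ sends different symbols in the two runs only after receiving different symbols. A difference in a view at time $t\le t_L$ therefore traces back to one of these three parties, along at most $t-s$ differing transmissions. If the view belongs to a path vertex, this chain stays inside the tree ball about $v$.

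It follows that path vertices act as separators. If $u_a$, with $a\ge2$, sends the same symbols in both runs through slot $t\le t_L$, then all later path vertices have the same views through slot $t$.

By (E4), party $u_2$ outputs the shared words $U$ in both runs during slots $s+1,\dots,s+K$. Hence $g_0$ has the same view in both runs through $t_0$.

Suppose $g_i$ has the same view through $t_i$. Its outputs then agree in slot $t_i+1$. If it is not weak, then by (6) it is opaque above $\rho_i$. It therefore outputs the shared words for $k$ slots in both runs, whatever bits it receives. In either case its outputs agree through $t_{i+1}$.

By induction, $v$ has the same view through $t_L$. By (6) and (E3), $t_L\ge D_v(q')$. Since $v$ also has the same table, it stops at the same time and makes the same estimate in both runs. ∎

**Lemma 8.** *Far enough along the sequence, with probability at least $0.48$, the choice is admissible and the estimate $\hat Z_v^{q'}$ of run 0 differs from the true value $Z_v^{q'}$ of run 1.*

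*Proof.* Fix an admissible choice. In run 1, the view of $u_2$ through slot $s+K$ does not depend on the new table of $u_0$. This is because $e_0$ is erased, and the tree ball contains no other route.

Condition on run 0 with all its randomness, and on the run-1 table of $u_2$. The new table of $u_0$ is then still uniform among those consistent with its view at time $s$.

Reveal the pads of this table in order, stopping just before the active pad $\xi_{e_0,q}$. Its position is determined by pads of lower levels, all of which are now known. The term $F$ of Lemma 2 is also known, since the gates share their pads up to the required levels. The remaining entropy of $\xi_{e_0,q}$ is $H_s(e_0,q)$, evaluated in run 1.

By Lemma 2, the estimate of run 0 can be correct for run 1 only if it predicts this pad. By Pinsker's inequality, the prediction fails with conditional probability at least
$$\tfrac12-\sqrt{\big(1-H_s(e_0,q)\big)/2}.$$

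The variable $H_s(e_0,q)$ depends only on the tables and the first $s$ slots, so planting does not change its law. Since $s=T(q-2-M)$, Lemmas 3(b) and 4(a) give, on average over the choice,
$$\mathbb E[1-H_s(e_0,q)]\le\mathbb E[1-H_{D_{u_0}(q-2)}(e_0,q)]+\Pr\big(s>D_{u_0}(q-2)\big)\le\alpha+o(1).$$
By Jensen's inequality, the required probability is at least $0.495-\sqrt\alpha-o(1)$. This exceeds $0.48$. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8,
$$\Pr\big(\text{the choice is admissible and }\hat Z_v^{q'}\ne Z_v^{q'}\text{ in run 1}\big)\ge\tfrac13.\tag{7}$$

Fix $r$ and a vertex $v$ with the required tree ball. The first link $e_0$ is then uniform on a set $\mathcal L$ of $\Delta(\Delta-1)^{j-1}\ge\epsilon^{-K}$ distinct links.

For $e\in\mathcal L$, let $E_e$ be the event that $e$ is erased in all of the slots $s+1,\dots,s+K$. Because $s$ is a stopping time, these events are independent under the true law, each with probability $\epsilon^K$. Conditioning on $E_e$ gives the planted law for $e$.

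The mixture of the planted laws therefore has density
$$\Lambda=\frac1{|\mathcal L|\epsilon^K}\sum_{e\in\mathcal L}\mathbf 1\{E_e\}$$
with respect to the true law, and
$$\mathbb E\Lambda^2\le1+\frac1{|\mathcal L|\epsilon^K}\le2.$$
By the Cauchy–Schwarz inequality and (5), the event $\hat Z_v^{q'}\ne Z_v^{q'}$ has probability at most $\sqrt{2(\gamma+P_e)}=o(1)$ under this mixture. Averaging over $r$ and $v$ contradicts (7). ∎

## V. Channel reduction and proof of Theorem 1

Friedman's theorem [15] states that, with probability tending to one, all adjacency eigenvalues of a random 3-regular graph except the largest have absolute value at most $2\sqrt2+o(1)$. Such a graph is a $0.1$-expander.

The number of its cycles of any fixed length is bounded in probability [16]. For fixed $\epsilon$, the fraction of vertices whose ball of radius $A\log(2/\epsilon)$ contains a cycle therefore tends to zero. Theorem 3 applies, with a constant $c$ independent of $\epsilon$.

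For the size bound, use the graphs of Lubotzky, Phillips and Sarnak [17]. For every sufficiently large prime $p\equiv1\pmod4$, they give a connected 6-regular graph with at most $p^3$ vertices and girth at least $2\log_5p$. Its eigenvalues other than $\pm6$ have absolute value at most $2\sqrt5$. A prime $p=\epsilon^{-O(1)}$ makes the girth large enough for Theorem 3. We take the smaller of the two constants $c$.

Finally, a receiver turns $\mathrm{BEC}(2\epsilon)$ into $\mathrm{BSC}(\epsilon)$ by replacing each erasure with a fair coin. Any rate achievable over $\mathrm{BSC}(\epsilon)$ is thus achievable over $\mathrm{BEC}(2\epsilon)$. The graphs above also satisfy the hypotheses of Theorem 3 for $2\epsilon$. ∎

## VI. Conclusion

On locally tree-like expanders, arbitrarily rare noise forces a constant fraction of redundancy. So no coding theorem for all networks of maximum degree three can have a rate that tends to one uniformly in the network size. For erasures on bounded-degree trees and fixed-dimensional grids, staggered control slots do give such a rate.

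We have not computed $c$, and the proof would give a very small value. The limiting worst-case capacity for erasures is located only between $1/2$ and $1-c$. Our simulations are specific to erasures. It also remains open to characterize the families of networks on which the capacity tends to one.

## References

[1] M. Aggarwal and M. Mukherjee, "Improved bounds on the interactive capacity via error pattern analysis," arXiv:2401.15355, 2024.

[2] R. Gelles and B. Haeupler, "Capacity of interactive communication over erasure channels and channels with feedback," *SIAM J. Comput.*, vol. 46, no. 4, 2017.

[3] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[4] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[5] G. Kol and R. Raz, "Interactive channel capacity," *STOC*, 2013.

[6] B. Haeupler, "Interactive channel capacity revisited," *FOCS*, 2014.

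[7] A. Ben-Yishai, Y.-H. Kim, O. Ordentlich, and O. Shayevitz, "A lower bound on the essential interactive capacity of binary memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 67, no. 12, 2021.

[8] M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler, "Constant-rate coding for multiparty interactive communication is impossible," *J. ACM*, vol. 65, no. 1, 2017.

[9] N. Alon, M. Braverman, K. Efremenko, R. Gelles, and B. Haeupler, "Reliable communication over highly connected noisy networks," *PODC*, 2016.

[10] R. Gelles and Y. T. Kalai, "Constant-rate interactive coding is impossible, even in constant-degree networks," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[11] K. Efremenko, G. Kol, D. Paramonov, and R. R. Saxena, "The rate of interactive codes is bounded away from 1," *STOC*, 2023.

[12] K. Efremenko, R. Gelles, and B. Haeupler, "Maximal noise in interactive communication over erasure channels and channels with feedback," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, 2016.

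[13] M. Ajtai, J. Komlós, and E. Szemerédi, "Deterministic simulation in LOGSPACE," *STOC*, 1987.

[14] N. Alon, I. Benjamini, E. Lubetzky, and S. Sodin, "Non-backtracking random walks mix faster," *Commun. Contemp. Math.*, vol. 9, no. 4, 2007.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

[16] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, no. 4, 1980.

[17] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, no. 3, 1988.
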